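\documentclass[twocolumn]{autart}
\usepackage{amsmath,amssymb,natbib,booktabs}
\newenvironment{proof}{\textbf{Proof:}}{\hfill$\blacksquare$}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{problem}{Problem}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cN}{\mathcal{N}}

\begin{document}
\begin{frontmatter}
\title{Sparse Leader-Follower Networks with Adversaries:\\ Degree Thresholds with and without Relays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper asks how sparse a large network can be if it is an $(f+1)$-robust following graph, the condition used to guarantee leader tracking under $f$-local Byzantine adversaries. We assume that a vanishing fraction of the followers hear the leader, and we count each adjacent pair of followers as one link. Without relays, the least possible maximum degree is $(3+o(1))f$ as $f\to\infty$, whereas the standard sufficient condition needs $4f+2$. Under a degree limit $\kappa f$ with fixed $\kappa>3$, the least number of links per follower is $(\kappa/(\kappa-1)+o(1))f$. The same bounds govern the certified propagation algorithm. With $l\geq2$ hops, where the bound $f$ applies to $l$-hop neighborhoods, the least maximum degree is exactly $2f+1$ for every $f\geq1$. To leading order, this weaker adversary model accounts for the whole saving: under it, degree $(2+o(1))f$ suffices without any relays.
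\end{abstract}
\end{frontmatter}

\section{Introduction}

Resilient consensus algorithms discard suspicious values, and so they rely on redundant communication (\cite{leblanc}). In leader-follower systems, every normal agent must recover the leader's value although up to $f$ of its neighbors lie (\cite{usevitch,rezaee}). Since an agent can maintain only a limited number of links, it matters how much redundancy is really needed.

Previous works give conditions that can be tested on a given graph. For the certified propagation algorithm (CPA) of \cite{koo}, it suffices to order the agents so that each one not adjacent to the leader has $2f+1$ earlier neighbors. An ordering with $f+1$ earlier neighbors is necessary; see \cite{pelc,ichimura,zhang,litsas}. The exact condition is due to \cite{tseng}. \cite{yuan2024,yuan2025} extended it to relays over $l$ hops, under the name of robust following graphs. The second of these papers observes that undirected edges can be economical. One of its three-hop examples has 33 edges, while the condition of \cite{rezaee} would call for 55.

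In this paper, we ask how far this saving can go in large networks, and how much of it is due to relays. Without relays, the known conditions place the least maximum degree between $2f+2$ and $4f+2$, and we know of no better bounds. The closest extremal results treat other settings. \cite{bhandari} found the broadcast threshold of a grid radio network, which is about one quarter of a neighborhood. \cite{lee} minimized the number of edges of leaderless graphs whose robustness is the largest possible for their size.

Our contributions are threefold; see Table~\ref{tab}. First, we show that the one-hop threshold is $(3+o(1))f$. Thus, on the best large networks in which few agents hear the leader, the CPA tolerates asymptotically one third of the maximum degree. Above the threshold, we find the asymptotic tradeoff between the degree and the number of links. Second, for every $f\geq1$, we construct two-hop networks of degree $2f+1$, which no number of hops can improve. Third, we separate two changes that the $l$-hop model makes at once: messages travel farther, and only $f$ adversaries are allowed within $l$ hops. The second change alone gives degree $(2+o(1))f$. If instead the one-hop adversary is kept, the $l$-hop condition needs a higher degree than the one-hop condition, for undirected networks and large $f$.

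\begin{table}[t]
\centering\small
\caption{Least maximum degree of scalable networks. Here $l\geq2$ is fixed, and $o(1)$ refers to $f\to\infty$. The last row is for undirected graphs, with the parameter raised to cover the adversary.}
\label{tab}
\begin{tabular}{lll}
\toprule
Condition & $f$ faults within & Degree\\
\midrule
$2f+1$ earlier neighbors & 1 hop & $4f+2$\\
1 hop (Theorem~\ref{t1}) & 1 hop & $(3+o(1))f$\\
$l$ hops (Theorem~\ref{t2}) & $l$ hops & $2f+1$\\
1 hop (Theorem~\ref{t3}) & $l$ hops & $(2+o(1))f$\\
$l$ hops (Theorem~\ref{t4}) & 1 hop & $\geq(\frac{4l+2}{3}-o(1))f$\\
\bottomrule
\end{tabular}
\end{table}

Section~2 states the problem. Sections~3 and~4 solve it without and with relays, respectively. Section~5 compares the two under a common adversary, and Section~6 gives our conclusions.

\section{Preliminaries and Problem Settings}

\subsection{Graph Notions and Adversary Model}

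The followers form a simple undirected graph $\cG=(\cW,\cE)$ with $n$ nodes, whose edges we call links. A secure leader transmits to the direct followers $\cW_d\subseteq\cW$ and receives nothing. Its edges are not counted. Node $i$ has neighbor set $\cN_i$ and degree $d_i$. The nodes within $l$ hops of $i$, including $i$, form the set $\cN_i^l$. Paths to $i$ are independent if they share only $i$. Throughout, $f\geq1$ is an integer.

The next two definitions restate those of \cite{yuan2025}.

\begin{definition}
A set $\cF\subseteq\cW$ is $(f,l)$-local if $|\cN_i^l\cap\cF|\leq f$ for all $i\in\cW\setminus\cF$. Nodes in $\cF$ are faulty, and the others are normal.
\end{definition}

\begin{definition}
Given $\cF$, a nonempty set $\cS\subseteq\cW\setminus(\cF\cup\cW_d)$ is $(f,l)$-blocked if no node of $\cS$ is reached by $f+1$ independent paths that start outside $\cS$, avoid $\cF$, and have at most $l$ hops. The graph is an $(f+1)$-robust following graph with $l$ hops if no $(f,l)$-local set has an $(f,l)$-blocked set.
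\end{definition}

In the CPA, a follower accepts and forwards a value once it has received it from the leader or from $f+1$ neighbors. The case $l=1$ is exactly the condition for the CPA to succeed (\cite{tseng}).

If a digraph is a robust following graph, so is its underlying undirected graph. Indeed, forgetting directions adds paths and creates no new local sets. Hence the optima in Theorems~\ref{t1} and~\ref{t2} are unchanged if directed edges are allowed, with each adjacent pair counted once.

\subsection{Problem and Basic Properties}

If all followers are direct, no links are needed. We therefore call a sequence of networks a \emph{scalable family} if $n\to\infty$ and $|\cW_d|/n\to0$.

\begin{problem}
Consider scalable families of $(f+1)$-robust following graphs with $l$ hops and maximum degree at most $\Delta$. Find the least $\Delta$ for which such a family exists, denoted by $\Delta_l(f)$. Find also the infimum $\lambda_l(f,\Delta)$ of $\liminf|\cE|/n$ over these families.
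\end{problem}

In the next lemma, (1) and (2) appear in \cite{yuan2025}, and (3) is the standard edge count for threshold processes.

\begin{lemma}\label{basic}
Let $\cG$ be an $(f+1)$-robust following graph with $l$ hops.
\begin{enumerate}
\item Every non-direct follower has degree at least $2f+1$.
\item $\cG$ is an $(f+1)$-robust following graph with $l+1$ hops.
\item If $l=1$ and $\cF$ is $(f,1)$-local, then at least $(f+1)|\cW\setminus(\cF\cup\cW_d)|$ links have two normal ends.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) If $d_i\leq2f$, making $\min\{f,d_i\}$ neighbors faulty blocks $\{i\}$. (2) Being local or blocked for $l+1$ implies the same for $l$. (3) Start from $\cS=\cW\setminus(\cF\cup\cW_d)$. Repeatedly remove a node with at least $f+1$ normal neighbors outside $\cS$, and count these links. No link is counted twice.
\end{proof}

\begin{example}
The condition of \cite{rezaee} requires every nonempty $\cS\subseteq\cW\setminus\cW_d$ to contain a node with $2f+1$ neighbors outside $\cS$. The same count gives $|\cE|\geq(2f+1)(n-|\cW_d|)$, so scalable families need degree $4f+2$. This is attained by linking $i$ and $j$ when $0<|i-j|\leq2f+1$, with the first $2f+1$ nodes direct.
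\end{example}

\section{Sparse Networks with One-Hop Communication}

\begin{theorem}\label{t1}
As $f\to\infty$, we have $\Delta_1(f)=(3+o(1))f$. Moreover, for each fixed $\kappa>3$,
\[
\lambda_1(f,\kappa f)=\Big(\frac{\kappa}{\kappa-1}+o(1)\Big)f .
\]
\end{theorem}

The adversary can always delete a fraction of about $1/\kappa$ of every neighborhood, and this gives the lower bound. For the upper bound, we add a few nodes whose purpose is to make every more concentrated attack violate locality.

\subsection{Auxiliary Results}

We use Hoeffding's inequality and two other standard facts. For $d$ independent uniform points in $[0,1)$, the number $N(x)$ of points in $[0,x]$ satisfies
\[
\Pr\big(\sup\nolimits_x|N(x)-xd|>y\big)\leq2\exp(-2y^2/d)
\]
(\cite{massart}). The local lemma states that finitely many events of probability at most $q$, each mutually independent of all but $D$ others, can all be avoided if $\mathrm{e}q(D+1)\leq1$ (\cite{alon}).

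\begin{lemma}\label{spread}
Let $\cG$ have maximum degree at most $\Delta$, where $\Delta\geq f$. Suppose that $\tau=\sqrt{2\Delta\ln(2\mathrm{e}\Delta^2)}<f$, and put $p=(f-\tau)/\Delta$. There is a random set $\cF$ that contains each node with probability $p$ and always satisfies
\begin{equation}\label{even}
\big||\cN_i\cap\cF|-pd_i\big|\leq\tau,\quad\forall i\in\cW.
\end{equation}
In particular, every subset of $\cF$ is $(f,1)$-local.
\end{lemma}

\begin{proof}
Give the nodes independent uniform labels in $[0,1)$. Call $i$ bad if, for some $x$, the number of its neighbors with labels in $[0,x]$ differs from $xd_i$ by more than $\tau/2$. This event has probability at most $1/(\mathrm{e}\Delta^2)$. It shares labels with at most $\Delta^2-1$ other such events. Hence some labeling has no bad node, and we fix one.

Let $\cF$ consist of the nodes with labels in $(\theta,\theta+p]$ modulo 1, where $\theta$ is uniform. Each end of this arc contributes an error of at most $\tau/2$, which proves \eqref{even}. Finally, $pd_i+\tau\leq f$.
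\end{proof}

The next two lemmas use expansion to keep the number of failing nodes small, an idea familiar from \cite{dwork}.

\begin{lemma}\label{sampler}
Fix $c\geq1$ and $\varepsilon>0$, and let $f$ be sufficiently large. Let $X,Y$ be disjoint sets with sizes in $[f,cf]$, and let $1\leq\alpha\leq|X|/f$. There is a bipartite graph on $X,Y$ with the following properties.
\begin{enumerate}
\item[(a)] Degrees in $Y$ are within $\varepsilon f$ of $\alpha f$. Degrees in $X$ are within $\varepsilon f$ of $\alpha f|Y|/|X|$.
\item[(b)] For every $Z\subseteq X$, fewer than $\varepsilon f$ nodes of $Y$ have fewer than $(\alpha|Z|/|X|-\varepsilon)f$ neighbors in $Z$.
\item[(c)] Any two nodes of $X$ have a common neighbor.
\end{enumerate}
\end{lemma}

\begin{proof}
Include each link independently with probability $\alpha f/|X|\in[1/c,1]$. By Hoeffding's inequality, (a) fails with probability at most $4cf\exp(-2\varepsilon^2f/c)$. If (b) fails, the number of links between some $Z\subseteq X$ and $Y'\subseteq Y$ is at least $\varepsilon^2f^2$ below its mean. This has probability at most $4^{cf}\exp(-2\varepsilon^4f^2/c^2)$. Property (c) fails with probability at most $(cf)^2\exp(-f/c^2)$. All three bounds tend to zero.
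\end{proof}

When we insert such a graph, we say that we \emph{join $X$ to $Y$ with weight $\alpha$}.

\begin{lemma}\label{layers}
Let $0\leq\rho<1$, and let $V_0,\dots,V_m\subseteq\cW$ be disjoint sets of equal size with $V_0\cup V_m\subseteq\cW_d$. Suppose that each $V_{t-1}$ is joined to $V_t$ with weight
\begin{equation}\label{beta}
\beta=(1+3\varepsilon)/(1-\rho).
\end{equation}
If $\cF$ is $(f,1)$-local and $|\cF\cap V_t|\leq\rho|V_t|$ for all $t<m$, then no $(f,1)$-blocked set meets any $V_t$.
\end{lemma}

\begin{proof}
Let $\cS$ be blocked. We first show that $|\cS\cap V_t|<\varepsilon f$ for all $t$. This is clear for $t=0$. Assume it for $t-1$, and put $Z=V_{t-1}\setminus(\cS\cup\cF)$. Since $\beta f\leq|V_{t-1}|$,
\[
\beta|Z|/|V_{t-1}|-\varepsilon\geq\beta(1-\rho)-2\varepsilon>1 .
\]
Nodes of $\cS$ have at most $f$ neighbors in $Z$, so (b) gives the claim for $t$.

A node of $\cS\cap V_t$ has $0<t<m$. In $V_{t-1}\cup V_{t+1}$, it has at least $2(\beta-\varepsilon)f-f-2\varepsilon f>f$ neighbors outside $\cS\cup\cF$. This is impossible.
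\end{proof}

\subsection{Proof of Theorem~\ref{t1}}

\begin{proof}
\textit{(Necessity)} Fix $\kappa>1$ and put $\Delta=\kappa f$, so that $\tau=o(f)$ and $p\to1/\kappa$. Let $\cG$ be an $(f+1)$-robust following graph with one hop and maximum degree at most $\Delta$. Take $\cF$ from Lemma~\ref{spread}. By Lemma~\ref{basic}(3) and \eqref{even},
\[
2(f+1)|\cW\setminus(\cF\cup\cW_d)|\leq\sum_{i\notin\cF}\big((1-p)d_i+\tau\big).
\]
Taking expectations and dividing by $2(1-p)^2$, we get
\[
|\cE|\geq\frac{(f+1)(n-|\cW_d|)-\tau n/2}{1-p}.
\]
Thus every scalable family has $\liminf|\cE|/n\geq(\kappa/(\kappa-1)-o(1))f$. On the other hand, $|\cE|/n\leq\kappa f/2$. For $\kappa<3$ and large $f$, these two bounds are incompatible.

\textit{(Sufficiency)} Fix $\kappa>3$. For an integer $r>\kappa$, let
\[
\varepsilon=1/r,\quad\mu=\kappa-4\varepsilon,\quad\rho=(1+\varepsilon)/\mu,
\]
and define $\beta$ by \eqref{beta}. As $r\to\infty$, we have $\beta\to\kappa/(\kappa-1)<3/2$. Take $r$ so large that $\mu>3$ and $2\beta+(\kappa+3)\varepsilon<3$. Then take $f$ large, and use Lemma~\ref{sampler} with $c=2r^2$.

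\textbf{Step 1: Construction.} The nodes form
\begin{itemize}
\item layers $V_0,\dots,V_m$ of size $r^2(f+1)$;
\item monitor sets $M_1,\dots,M_m$ of size $r(f+1)$;
\item guard sets $\Gamma_t$, $-r^2<t\leq m$, of size $f+1$.
\end{itemize}
For $1\leq t\leq m$, join $V_{t-1}$ to $V_t$ with weight $\beta$, join $V_{t-1}$ to $M_t$ with weight $\mu$, and join $M_t$ to $\Gamma_t$ with weight $1+2\varepsilon$. Insert all links between consecutive guard sets. Split $V_0$ into $r^2$ cells of size $f+1$, one for each $t\leq0$, and insert all links between $\Gamma_t$ and its cell. The direct followers are the nodes of $V_0$, of $V_m$, and of $\Gamma_t$ for $t\leq0$. Letting $m\to\infty$ gives a scalable family.

By (a), for large $f$ the degrees of layer nodes, monitors, and guards are at most
\[
(2\beta+(\mu+3)\varepsilon)f,\quad(\mu+4\varepsilon)f,\quad(3+3\varepsilon)f+3,
\]
respectively. Each of these is at most $\kappa f$. Every link either joins two layers or touches a monitor or guard. Hence
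\begin{equation}\label{count}
\limsup_{m\to\infty}|\cE|/n\leq(\beta+\varepsilon+2\varepsilon\kappa)f .
\end{equation}
Suppose now that an $(f,1)$-local set $\cF$ has an $(f,1)$-blocked set $\cS$.

\textbf{Step 2: Every guard set has a normal node.} This needs proof, because locality imposes nothing at faulty nodes. If a normal node has more than $f$ neighbors in a set, that set contains a normal node. This inference leads from $M_t$ or $V_t$ to $V_{t-1}$, from $V_0$ to some guard set, and from a guard set to each adjacent one. Starting at any node of $\cS$, we reach every guard set.

\textbf{Step 3: No layer has many faults.} Let $1\leq t\leq m$. A normal node of $\Gamma_t$ has at least $(1+\varepsilon)f$ neighbors in $M_t$. Hence $M_t$ has at least $\varepsilon f$ normal nodes. By (b), one of them has at least
\[
\big(\mu|\cF\cap V_{t-1}|/|V_{t-1}|-\varepsilon\big)f
\]
faulty neighbors. Locality now gives $|\cF\cap V_{t-1}|\leq\rho|V_{t-1}|$.

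\textbf{Step 4: $\cS$ is empty.} By Lemma~\ref{layers}, $\cS$ meets no layer. A monitor has more than $2f$ neighbors in a layer, so $\cS$ contains no monitor. Take the least $t$ with $\cS\cap\Gamma_t\neq\emptyset$; then $t\geq1$. A node of this intersection has more than $2f$ neighbors in $\Gamma_{t-1}\cup M_t$. None is in $\cS$ and at most $f$ are faulty, a contradiction.

Thus $\Delta_1(f)\leq\kappa f$ for large $f$. Taking $r$ large in \eqref{count} gives the upper bound on $\lambda_1$.
\end{proof}

\section{Sparse Networks with Multi-Hop Relays}

With relays, the answer is exact and the graphs are explicit.

\begin{theorem}\label{t2}
For all $f\geq1$ and $l\geq2$, we have $\Delta_l(f)=2f+1$. Moreover, $\lambda_l(f,\Delta)=f+\frac12$ for all $\Delta\geq2f+1$.
\end{theorem}

By Lemma~\ref{basic}, it suffices to construct a scalable family of maximum degree $2f+1$ for $l=2$. For $0\leq t\leq m$, take node sets
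\[
A_t=\{a_i^t:i\in\mathbb{Z}_w\},\quad B_t=\{b_i^t:i\in\mathbb{Z}_w\}.
\]
Link $b_i^t$ to $a_i^{t+1}$ for $t<m$. Between $A_t$ and $B_t$, place a $2f$-regular bipartite graph, which is specified below together with $w$. Let $\cW_d=A_0\cup B_0\cup A_m\cup B_m$.

Suppose that an $(f,2)$-local set $\cF$ has an $(f,2)$-blocked set $\cS$. Call a node \emph{informed} if it is outside $\cS\cup\cF$. The set $\cS$ meets some $B_t$, since otherwise each of its nodes would have $f+1$ informed neighbors. Fix the least such $t$, so that $0<t<m$. Put
\begin{align*}
J&=\{j:b_j^t\in\cS\},\\
K&=\{i:b_i^{t-1}\in\cF\text{ or }a_i^t\in\cF\}.
\end{align*}
For $i\notin K$, node $b_i^{t-1}$ is informed and $a_i^t$ is normal. We derive a contradiction separately for $f\geq2$ and $f=1$.

\subsection{The Case $f\geq2$}

Let $w=2f+2$, and let $\sigma$ be the transposition of $0$ and $1$. Link $b_j^t$ to $a_i^t$ unless $i\in P_j=\{\sigma(j),\sigma(j)+1\}$. The pairs $P_j$ are the edges of the cycle
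\[
C=(0,1,2,3,\dots,w-1).
\]
Likewise, the index pairs in $B_t$ missed by the nodes of $A_t$ are the edges of
\[
C'=\sigma(C)=(1,0,2,3,\dots,w-1).
\]
Since $w>4$, any two nodes of $A_t$, or of $B_t$, have a common neighbor.

The transposition gives two properties. Each parity class of $\mathbb{Z}_w$ contains an edge of $C'$, namely $\{0,2\}$ or $\{w-1,1\}$. Neither class is an arc of $C'$, since $3$ has two even neighbors and $4$ has two odd neighbors.

\begin{proof}
\textbf{Step 1.} A normal node $b_j^t$ has $2f-|K\setminus P_j|$ independent paths $(b_i^{t-1},a_i^t,b_j^t)$ from informed nodes, one for each $i\notin K\cup P_j$. Locality at this node gives
\begin{equation}\label{loc}
|K\setminus P_j|+|\cF\cap B_t|\leq f .
\end{equation}
For $j\in J$, it follows that $|K\setminus P_j|=f$, and that all faults within two hops of $b_j^t$ lie in $B_{t-1}\cup A_t$. In particular, $B_t$ has no fault, and \eqref{loc} holds for every $j$. Each $b_j^t$ with $j\in J$ has exactly $f$ of the above paths. We will find one more.

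\textbf{Step 2.} We show that $|K|=f$. Suppose that $|K|>f$. By \eqref{loc}, $K$ meets every edge of $C$, and $K\neq\mathbb{Z}_w$. Some edge of $C$ thus has exactly one end in $K$, so $|K|=f+1=w/2$. Hence $K$ is a parity class.

If a normal node of $A_{t-1}$ misses the edge $P'$ of $C'$, locality at that node gives
\begin{equation}\label{loc2}
|K\setminus P'|+|\cF\cap A_{t-1}|\leq f .
\end{equation}
Some $P'$ is disjoint from $K$, so $A_{t-1}$ contains a fault. Then \eqref{loc2} fails for every $P'$ not contained in $K$, and there are at least $f+1$ such edges. Thus $A_{t-1}$ has at least $f+1$ faults, and by \eqref{loc2} it has no normal node. But $b_i^{t-1}$ with $i\notin K$ is normal and has $2f$ neighbors there, a contradiction.

\textbf{Step 3.} It follows that $P_j\cap K=\emptyset$ for $j\in J$. Deleting $K$ from $C$ leaves at most $f+1$ edges, with equality only if they form a path. Hence $|J|\leq f+1$, and in case of equality $J$ is an arc of $C'$.

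In particular, $B_t$ has at least $f+1\geq3$ informed nodes, so each $a_i^t$ is adjacent to one. If $a_i^t$ were normal for some $i\in K$, it would supply the missing path. Therefore $A_t$ has exactly $f$ faults. Each node of $A_{t+1}$ is within two hops of $2f$ nodes of $A_t$, one of which is normal. That node is also within two hops of these $f$ faults. Hence $A_{t+1}$ has no fault.

\textbf{Step 4.} There is an edge $P$ of $C$ with
\[
J\not\subseteq P,\qquad|J\cup P|\leq f+1 .
\]
If $|J|<f$, take any edge avoiding some element of $J$. If $|J|=f$, take an edge containing one element of $J$ and avoiding another. If $|J|=f+1$, then $J$ is not a parity class by Step~3, so it contains an edge of $C$; take that edge.

Let $b\in B_{t+1}$ be the node that misses $P$, and let $j\in J\setminus P$. Since $b$ is within two hops of $b_j^t$, it is normal by Step~1. It has at least $f+1$ independent paths $(b_h^t,a_h^{t+1},b)$ from informed nodes, one for each $h\notin J\cup P$. Hence $b$ is informed. Then $(b,a_j^{t+1},b_j^t)$ is the missing path, contradicting $j\in J$.
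\end{proof}

\subsection{The Case $f=1$}

Let $w=7$, and link $a_i^t$ to $b_{2i-1}^t$ and $b_{2i+1}^t$. We write $a_i,b_i$ for nodes at level $t$, $a_i',b_i'$ for those at level $t+1$, and $b_i^-$ for $b_i^{t-1}$. Each level is the cycle
\[
(a_0,b_1,a_1,b_3,a_2,b_5,a_3,b_0,a_4,b_2,a_5,b_4,a_6,b_6).
\]
Every map $i\mapsto\pm i+s$ on $A_t$ extends to an automorphism that preserves the levels.

\begin{proof}
Distinct faults are at least five hops apart. Indeed, a fault with a normal neighbor has no faulty neighbor. Since the graph is connected and has a normal node, no two faults are adjacent. If a closest pair were at distance at most four, a normal node between them would be within two hops of both.

We repeatedly use the following rule.

\emph{(R) If a path of at most four hops avoids $\cF$ and has informed ends, then all its nodes are informed.}

Otherwise, a middle node of a maximal run of nodes of $\cS$ on the path would have two independent paths of at most two hops from informed nodes.

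Nodes in one set $B_s$ with $s<m$ are within four hops of each other. For index differences $\pm2,\pm3$, use the cycle at level $s$, and for $\pm1$, use the next cycle. Also, if $i-j\in\{\pm1,\pm2\}$, then $a_i$ and $b_i^-$ are within four hops of both $a_j$ and $b_j^-$. By (R), a normal node of $B_t$ is informed unless it is adjacent to some $a_i$ with $i\in K$. So $K\neq\emptyset$, and by symmetry we may assume that
\[
K=\{0\},\quad\text{or}\quad K=\{0,3\}\text{ and }a_0\in\cF .
\]
In both cases, $b_1,b_3,b_4,b_6$ are normal. The paths $(b_1^-,a_1,b_3,a_2,b_2^-)$ and $(b_5^-,a_5,b_4,a_6,b_6^-)$ are therefore informed throughout.

If $a_0$ is normal, then $J\subseteq\{1,6\}$, and (R) applied to $(a_1,b_1,a_0,b_6,a_6)$ gives $J=\emptyset$. So assume $a_0\in\cF$. All of $A_{t+1}$ and $b_1',b_3',b_4',b_6'$ are within four hops of $a_0$, and hence normal. The nodes $b_5,b_0,b_2$ are within four hops of both $a_3$ and $b_3^-$. Thus $B_t$ has no fault when $3\in K$.

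Every normal $b_j$ has an informed neighbor in $A_t$. For $j\neq0$, it is one of $a_1,a_2,a_5,a_6$. For $j=0$, it is $a_4$: apply (R) to $(b_3^-,a_3,b_0,a_4,b_4^-)$ if $3\notin K$, and to $(b_4^-,a_4,b_2,a_5,b_5^-)$ otherwise. If $t+1=m$, then each normal $b_j$ also has the informed neighbor $a_j'$, so $J=\emptyset$. We may thus assume $t+1<m$, so that $B_t$ and $B_{t+1}$ have at most one fault each. Rule (R) now yields a second rule.

\emph{(R$'$) Let $a_i'$ be informed and $j=i\pm1$. If $b_j$ and the node of $B_{t+1}$ between $a_i'$ and $a_j'$ are normal, then $a_j'$ and $b_j$ are informed.}

Case 1: $B_t$ has no fault. Then $b_2,b_3,b_4$ are informed. One of the paths $(b_2,a_2',b_5',a_3',b_3)$ and $(b_3,a_3',b_0',a_4',b_4)$ avoids $\cF$, so $a_3'$ is informed. Applying (R$'$) in both directions around the cycle informs all of $B_t$.

Case 2: $B_t$ has a fault. Then $K=\{0\}$ and $J\subseteq\{1,6\}$. Using the reflection $i\mapsto-i$, assume that the fault is $b_0$ or $b_5$. The paths $(b_0,a_4,b_2,a_2',b_5')$ and $(b_5,a_2,b_3,a_3',b_5')$ show that $b_5'$ is normal. Rule (R) applied to $(b_2,a_2',b_5',a_3',b_3)$ informs $a_2'$, and (R$'$) informs $a_1'$ and $b_1$. If the fault is $b_5$, two more uses of (R$'$) inform $a_0'$ and then $b_6$. If it is $b_0$, the reflected argument informs $b_6$.

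In each case $J=\emptyset$, a contradiction. This completes the proof of Theorem~\ref{t2}.
\end{proof}

\begin{remark}
In our constructions, $|\cW_d|$ does not depend on $n$, but it exceeds the minimum $2f+1$. To attain that minimum, let $2f+1$ new nodes be the only direct followers, and link them to all the former ones. A blocked set cannot contain a former direct follower, so robustness is preserved. The limiting number of links per follower is unchanged, although a bounded number of nodes may now exceed the degree limit.
\end{remark}

\section{Comparison under a Common Adversary}

Theorems~\ref{t1} and~\ref{t2} concern different adversaries, since $(f,l)$-locality becomes more restrictive as $l$ grows. We first keep the weaker adversary and remove the relays.

\begin{theorem}\label{t3}
Fix $\eta>0$. For all sufficiently large $f$, there is a scalable family of maximum degree at most $(2+\eta)f$ in which no $(f,2)$-local set has an $(f,1)$-blocked set.
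\end{theorem}

\begin{proof}
Let $\varepsilon=\rho=1/r$. Use only the layers of Lemma~\ref{layers}, each of size $r(f+1)$, with $\cW_d=V_0\cup V_m$. For large $r$, the degrees are at most $2(\beta+\varepsilon)f\leq(2+\eta)f$.

Suppose that an $(f,2)$-local set has an $(f,1)$-blocked set. Then some node is normal. Each node has more than $f$ neighbors in each adjacent layer, so every layer has a normal node. For $t<m$, by (c), such a node of $V_t$ is within two hops of all of $V_t$. Hence $V_t$ has at most $f\leq\rho|V_t|$ faults. This contradicts Lemma~\ref{layers}.
\end{proof}

On these graphs, the CPA succeeds against every $(f,l)$-local adversary with $l\geq2$. The constant 2 is optimal, by the proof of Lemma~\ref{basic}(1).

Next, we keep the stronger adversary and add relays. To invoke the $l$-hop condition, one must choose its parameter $f'$ so that
\begin{equation}\label{cover}
\text{every $(f,1)$-local set is $(f',l)$-local.}
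\end{equation}

\begin{theorem}\label{t4}
Fix $l\geq2$ and $1<\kappa<(4l+2)/3$. For all sufficiently large $f$, there is no scalable family of undirected graphs of maximum degree at most $\kappa f$ in which each member is an $(f'+1)$-robust following graph with $l$ hops for some $f'$ satisfying \eqref{cover}.
\end{theorem}

\begin{proof}
Suppose that such a family exists. We count neighbors along a shortest path, as in the diameter bounds of \cite{erdos}. Every component contains a direct follower, since otherwise it is blocked with $\cF=\emptyset$. Degrees are bounded and $|\cW_d|=o(n)$. Hence, for any $R$, some member contains a shortest path $(v_1,\dots,v_R)$ of non-direct followers. By Lemma~\ref{basic}(1), $|\cN_{v_j}^1|\geq2f'+2$, and so $f'\leq\kappa f$.

For a node $u$, let $I_u$ be the set of indices $j\in[l,R-l+1]$ with $u\in\cN_{v_j}^1$. Since the path is shortest, $|I_u|\leq3$. If $I_u\neq\emptyset$, then $u\in\cN_{v_i}^l$ for at least
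\[
|I_u|+2(l-1)\geq\tfrac{2l+1}{3}|I_u|
\]
indices $i\in[1,R]$. Summing over $u$ gives
\[
\sum_{i=1}^R|\cN_{v_i}^l|\geq\tfrac{2l+1}{3}(R-2l+2)(2f'+2).
\]
For $R$ large in terms of $f$, $\kappa$, and $l$, some $v$ on the path therefore has $|\cN_v^l|-1>\frac{4l+2}{3}f'$.

Take $\cF$ from Lemma~\ref{spread} with $\Delta=\kappa f$. The set $\cF\setminus\{v\}$ is $(f,1)$-local. By \eqref{cover}, it has at most $f'$ nodes in $\cN_v^l$. Taking expectations, we obtain
\[
f'\geq p\,(|\cN_v^l|-1)>p\,\tfrac{4l+2}{3}f'.
\]
This is impossible for large $f$, because $p\to1/\kappa>3/(4l+2)$.
\end{proof}

\begin{remark}
Already for $l=2$, the bound $10f/3$ exceeds the one-hop threshold $3f$. Theorem~\ref{t4} concerns the guarantee given by the $l$-hop condition when the designer chooses the topology. Relays can still help on a prescribed graph, as the examples of \cite{yuan2025} show. We also make no claim about relay filters designed directly for the one-hop adversary.
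\end{remark}

\section{Conclusion}

We have studied the sparsest scalable robust following graphs. Their maximum degree is $(3+o(1))f$ with one hop and exactly $2f+1$ with two or more hops, compared with $4f+2$ under the earlier sufficient condition. To leading order in $f$, the gain from the second hop can be obtained from the change of adversary model alone. Our one-hop constructions require large $f$, and the exact values of $\Delta_1(f)$ remain open. It is also open whether a different relay filter can beat degree $3f$ against the one-hop adversary.

\end{document}
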